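# THE SIXTH-ROOT LAW: NEAR-OPTIMAL EXPLORATION AT SINGULAR TWO-POLICY TIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The value of a rank constraint for comparing two policies depends on how the data are collected. We study the Gaussian game in which a learner samples rows of an unknown matrix of rank at most $r$ and must decide the sign of a known linear functional $G$. Under every deterministic allocation, the rank constraint improves minimax regret by a factor of at most $1.7$, even for $r=1$. Under adaptive sampling, we determine minimax regret for every $G$ and $r$, up to factors polylogarithmic in the number of rows. It equals $\max_k\min\{1,(r^5/k)^{1/6}\}\,\omega_k(G)$, where $\omega_k$ is the design-optimized rank-$k$ width. No incoherence or signal-strength assumption is made. The law transfers to local asymptotic regret with a generative model, at a known, strictly positive, rank-deficient kernel with two tied policies. The transfer loses factors depending on the kernel's rank and on a density ratio between its rows. In an explicit horizon-$T$ family sampled by trajectories, scaled local regret is $\Theta(T)$ for the best fixed behavior policy and $\widetilde\Theta(\min\{T,(rT)^{5/6}\})$ for adaptive exploration.

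## 1 INTRODUCTION

At a singular tie, low rank has to be exploited by the sampling rule. Anonymous (2026) reduces local policy selection under a given design to a Gaussian game on a tangent cone. For two policies and a fixed local radius, the value of that game is comparable to a restricted width, with constants depending on the radius. That paper leaves optimal adaptive exploration open. It proposes choosing a behavior policy whose Fisher metric is aligned with the comparison gradient.

We solve the two-policy exploration problem on the rank cone, at unbounded radius and up to logarithms. The solution shows that every choice of a single Fisher metric can be polynomially suboptimal.

Let $G\in\mathbb R^{m\times d}$ be the comparison gradient, with one row $\gamma_x$ for each state–action pair. For a positive probability vector $w$, put $D_w=\operatorname{diag}(w)$. Define

$$
\omega_k(G):=\inf_w\Big(\sum_{j\le k}\sigma_j(D_w^{-1/2}G)^2\Big)^{1/2},
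\qquad \omega_\infty(G)=\sum_x\|\gamma_x\|. \tag{1}
$$

Thus $\omega_r$ is the restricted width of Anonymous (2026), optimized over designs. The quantity $\omega_\infty$ is the standard error of Neyman allocation in the unstructured model.

**Headline result: a sixth-root law.** Up to logarithms, the adaptive minimax regret of the Gaussian game is

$$
\boxed{\mathfrak C_r(G):=\max_{k\ge1}\ \min\Big\{1,\Big(\frac{r^5}{k}\Big)^{1/6}\Big\}\,\omega_k(G).} \tag{2}
$$

Widths above the model rank contribute in full up to rank $r^5$. Beyond that they are discounted by a sixth root.

**Second result: deterministic designs cannot use rank.** The best deterministic allocation has regret of order $\omega_\infty(G)$ for every $r\ge1$. For the flat gradient $I_d/\sqrt d$ and $r\le d$, the comparison is as follows.

| Learner | Regret |
|---|---|
| Told the row space of the unknown matrix | $O(\sqrt r)$ |
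| Adaptive sampling | $\widetilde\Theta(\min\{\sqrt d,\ r^{5/6}d^{1/3}\})$ |
| Best deterministic allocation | $\Theta(\sqrt d)$ |

**Consequences for MDPs.** Section 4 transfers both results to categorical transition data near a known, strictly positive, rank-deficient center. It also realizes the adaptivity gap with episodic sampling in one explicit family.

**Relation to prior work.** In regular two-treatment models, adaptivity does not improve on Neyman allocation to first order (Adusumilli, 2022; Armstrong, 2022). Maiti et al. (2026) obtain a polynomial adaptivity gap in linear bandits from a large action set. The gap here needs only two decisions and comes from the nonconvex parameter set. Jedra et al. (2024) obtain low-rank policy-evaluation bounds by recovering singular subspaces, with guarantees depending on incoherence and conditioning. The hardest instances here are too weak for the row space to be recovered.

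## 2 THE DESIGN GAME AND THE FIXED-DESIGN BENCHMARK

The unknown $\Theta\in\mathbb R^{m\times d}$ has rows $\theta_x$ and rank at most $r\ge1$. The policy gap is $\tau=\langle G,\Theta\rangle$, where $G\ne0$ is known. A *query* $(x,t)$ of duration $t>0$ returns

$$
\sqrt t\,\theta_x+\xi,\qquad \xi\sim N(0,I_d),
$$

with fresh noise. A procedure makes a bounded number of randomized, adaptively chosen queries of total duration at most one. It then outputs $\widehat\varsigma\in\{-1,1\}$. Define

$$
\mathfrak R_r^{\rm ad}(G):=\inf_{\text{procedures}}\ \sup_{\operatorname{rank}\Theta\le r}
\mathbb E_\Theta\big[|\tau|\,\mathbf 1\{\widehat\varsigma\tau<0\}\big]. \tag{3}
$$

Let $\mathfrak R_r^w(G)$ be the same value when the queries are $(x,w_x)$, $x\in[m]$. Since the parameter set is a cone, a total duration of $n$ divides each value by $\sqrt n$.

Throughout, $L:=2+\log m$, and $c,C$ are positive universal constants. The symbol $\|\cdot\|$ is the Euclidean or operator norm.

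**Theorem 2.1 (Rank collapse under fixed designs).** *For every $G$, every $r\ge1$, and every positive probability vector $w$,*

$$
\boxed{0.1\,\|D_w^{-1/2}G\|_{\rm F}\le\mathfrak R_r^w(G)\le0.17\,\|D_w^{-1/2}G\|_{\rm F}.} \tag{4}
$$

*The upper bound holds without a rank constraint. The lower bound uses only rank-one matrices with $\|D_w^{1/2}\Theta\|_{\rm F}\le0.4\sqrt{\operatorname{rank}G}$.*

In particular, consider the concentrated and flat games of Anonymous (2026), whose risks differ by $\Theta_R(\sqrt{d/r})$ at fixed radius $R$. Their risks differ by a factor of at most $1.7$ once $R\ge0.4\sqrt d$.

## 3 ADAPTIVE EXPLORATION AND ITS BARRIER

**Theorem 3.1 (Sixth-root law).** *For all $m,d,r\ge1$ and every $G\in\mathbb R^{m\times d}$,*

$$
\boxed{cL^{-1}\,\mathfrak C_r(G)\le\mathfrak R_r^{\rm ad}(G)\le CL^{9/2}\,\mathfrak C_r(G).} \tag{5}
$$

*The same bounds hold for the minimax mean absolute error in estimating $\tau$.*

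Taking $k=\operatorname{rank}G$ in (2) shows that, up to logarithms, adaptivity gains at most $\max\{1,(\operatorname{rank}G/r^5)^{1/6}\}$. The flat gradient attains this gain, because $\omega_k(I_d/\sqrt d)=\sqrt{\min\{k,d\}}$ by Lemma A.1. The same lemma gives the first line of the table above.

**Estimator and proof.** Split the gradient into dyadic spectral blocks. On a block of dimension $k$ well above $r^5$, the procedure is:

1. greedily select $O(rL)$ rows that are poorly explained by those already selected;
2. stack fresh observations of these rows in a matrix $Y$;
3. form the filter $F=Y^\top(YY^\top+(\lambda-k)I)^{-1}Y$;
4. apply $F$ to an independent fixed-design sample before evaluating the gap.

Up to logarithms, the normalized bias is $r\sqrt\lambda$ and the noise is $\sqrt r\,k/\lambda$. Balancing them gives $r^{5/6}k^{1/3}$. The computation consists of $O(L)$ convex design problems, solved to a constant factor, and polynomially many arithmetic operations. Appendix C gives the proof.

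**Why no sampling rule does better.** Appendix B hides the gap in the correlation between Gaussian left and right factors of amplitude $b$. An exact identity expresses the derivative in that correlation through likelihood derivatives of order at most three. These are iterated stochastic integrals, so they can be bounded for all adaptive designs at once. After one cubic moment is cancelled, the leading terms are $rb$ and $b^3\sqrt{rk}$. Keeping both small gives (2).

## 4 TRANSFER TO FINITE MDPS

Fix finite spaces $\mathcal S$ and $\mathcal X=\mathcal S\times\mathcal A$, with $m=|\mathcal X|$. Fix a horizon $T$, known rewards and initial law, and a finite class of deterministic Markov policies. Let $P_0$ be a known, strictly positive kernel of rank $q$ at which exactly two candidates $\pi^\pm$ are optimal. Choose a distribution $\nu$ and $\kappa\ge1$ with

$$
\kappa^{-1}\nu(s')\le P_0(s'\mid x)\le\kappa\,\nu(s')\qquad\text{for all }x,s'.
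$$

Let the columns of $O$ be a basis of the sum-zero vectors that is orthonormal for $\sum_s u(s)v(s)/\nu(s)$. With occupancies $d_t^\pi$ and continuation values $V_t^\pi$ evaluated at $P_0$, put

$$
H_\pi(x,s')=\sum_{t<T}d_t^\pi(x)V_{t+1}^\pi(s'),\qquad G=(H_{\pi^+}-H_{\pi^-})O.
$$

The local model with rank slack $r\ge1$ is

$$
\{P=P_0+n^{-1/2}\Theta O^\top:\ \|\Theta\|_{\rm F}\le R,\ \operatorname{rank}P\le q+r\}.
$$

Let $\mathcal R_{n,R}$ be $\sqrt n$ times the minimax regret over this model, given $n$ transitions. We say that the *local regret* lies in $[a,b]$ if

$$
a\le\lim_{R\to\infty}\liminf_{n\to\infty}\mathcal R_{n,R}\le\lim_{R\to\infty}\limsup_{n\to\infty}\mathcal R_{n,R}\le b.
$$

**Theorem 4.1 (Rank-deficient binary ties).** *With adaptive access to a generative model, the local regret lies in*

$$
\boxed{\big[c\,\kappa^{-1/2}L^{-1}\mathfrak C_r(G),\ \ C\kappa^{1/2}(1+2q/r)^{5/6}L^{9/2}\mathfrak C_r(G)\big].} \tag{6}
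$$

*With the best deterministic allocation, it lies in $[c\kappa^{-1/2}\omega_\infty(G),\,C\kappa^{1/2}\omega_\infty(G)]$.*

For episodic sampling, a *fixed behavior policy* is a possibly stochastic Markov policy, specified in advance and run independently in every episode.

**Theorem 4.2 (Trajectory realization).** *For every power of two $T\ge2$, there is a horizon-$T$ task with rewards in $[-1,1]$, two candidate policies, and a uniform center with the following property. For every rank slack $r\ge1$, the local regret under episodic sampling is*

$$
\boxed{\begin{array}{ll}
\Theta(T)&\text{for the best fixed behavior policy},\\[2pt]
\widetilde\Theta\big(\min\{T,(rT)^{5/6}\}\big)&\text{for adaptively chosen behavior policies}.
\end{array}} \tag{7}
$$

*Here $\widetilde\Theta$ hides only universal constants and powers of $\log T$.*

## 5 RELATED WORK, SCOPE, AND CONCLUSION

**Closest antecedents.**

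| Prior line | Overlap | Additional result here |
|---|---|---|
| Singular policy ties (Anonymous, 2026) | Gaussian game, width, flat gradient | Unbounded radius and optimization over sampling rules |
| Functionals on nonconvex sets (Cai & Low, 2004); low-rank detection (Carpentier & Nickl, 2015) | Mixture priors and second moments | A rank-one prior for every gradient; an adaptive lower bound |
| Wide spiked matrices (Montanari & Wu, 2022) | The short factor can be learnable when the long one is not | A design that creates this regime to estimate a functional |
| Trace estimation (Meyer et al., 2021); spanners (Awerbuch & Kleinberg, 2008); precision sampling (Andoni et al., 2011) | Projected traces, determinant potentials, multiscale sampling | Row selection and filtering below the recovery threshold |

**Scope.** Theorems 2.1 and 3.1 are nonasymptotic and concern one linear comparison. The MDP theorems assume a known center and take $n\to\infty$ before $R\to\infty$. The two sides of (6) match up to logarithms when $\kappa$ and $q/r$ are bounded. The trajectory upper bound is proved only for the family in Theorem 4.2.

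**Open directions.** We do not treat ties among many policies or general reachability constraints. We also do not determine whether a randomized allocation drawn in advance can attain (5).

**Conclusion.** In the two-policy rank game, a deterministic design gains only a constant from the rank constraint. Adaptive exploration can gain a polynomial factor, and (2) gives that factor for every gradient, up to logarithms.

## A DESIGN DUALITY AND FIXED DESIGNS

**Lemma A.1 (Dual form of the width).**

$$
\omega_k(G)=\max\Big\{\sum_x\|B\gamma_x\|:\ 0\preceq B\preceq I,\ \operatorname{tr}B^2\le k\Big\}.
$$

*Proof.* By Ky Fan's principle,

$$
\omega_k^2=\inf_w\max_S\sum_x\frac{\gamma_x^\top S\gamma_x}{w_x},
$$

where $S$ ranges over the compact convex set $\{0\preceq S\preceq I,\ \operatorname{tr}S\le k\}$. The objective is continuous, convex in $w$, and linear in $S$. Sion's theorem (Sion, 1958) therefore exchanges the infimum and maximum. Finally, $\inf_w\sum_xc_x^2/w_x=(\sum_x|c_x|)^2$. Put $B=S^{1/2}$. □

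*Proof of Theorem 2.1.* The observation is $D_w^{1/2}\Theta$ plus a standard Gaussian matrix. Take a singular value decomposition $A:=D_w^{-1/2}G=\sum_i\sigma_iu_iv_i^\top$.

The inner product of the observation with $A$ is $N(\tau,\|A\|_{\rm F}^2)$. Its sign has regret at most $\|A\|_{\rm F}\sup_{t\ge0}t\Phi(-t)\le0.17\|A\|_{\rm F}$.

For the lower bound, take independent uniform signs $\epsilon_i$ and set

$$
M_\epsilon=\frac{0.4}{\|A\|_{\rm F}}\Big(\sum_i\epsilon_i\sqrt{\sigma_i}\,u_i\Big)\Big(\sum_i\epsilon_i\sqrt{\sigma_i}\,v_i\Big)^\top.
$$

This matrix has rank one, $\langle A,M_\epsilon\rangle=0.4\|A\|_{\rm F}$, and $\|M_\epsilon\|_{\rm F}\le0.4\sqrt{\operatorname{rank}G}$. Let $\mathbb P_\pm$ be the observation laws under the priors $D_w^{1/2}\Theta=\pm M_\epsilon$.

For an independent copy $\epsilon'$, we have $\langle M_\epsilon,M_{\epsilon'}\rangle=0.16S^2$, where $S=\sum_i\sigma_i\epsilon_i\epsilon_i'/\|A\|_{\rm F}$ satisfies $\mathbb Ee^{tS}\le e^{t^2/2}$. With an independent standard normal $g$,

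$$
1+\chi^2(\mathbb P_\pm\|\mathbb P_0)=\mathbb Ee^{0.16S^2}=\mathbb Ee^{\sqrt{0.32}\,gS}\le\mathbb Ee^{0.16g^2}=0.68^{-1/2}<\tfrac54.
$$

Hence $\mathrm{TV}(\mathbb P_\pm,\mathbb P_0)\le1/4$, and $\mathrm{TV}(\mathbb P_+,\mathbb P_-)\le1/2$. Every rule errs with average probability at least $1/4$, and each error costs $0.4\|A\|_{\rm F}$. □

## B THE ADAPTIVE LOWER BOUND

Fix a procedure. Let $\eta_x$ be the total duration spent on row $x$. Let $Y_x$ be the sum of that row's answers, each multiplied by the square root of its duration. The likelihood ratio of the transcript against $\Theta=0$ is

$$
\mathcal L(\Theta)=\exp\sum_x\Big(\langle\theta_x,Y_x\rangle-\tfrac12\eta_x\|\theta_x\|^2\Big).
$$

Write $\nabla_x$ for the gradient in $\theta_x$, with the transcript held fixed. For each transcript, $\mathcal L$ and its derivatives are bounded in $\Theta$. This justifies the differentiations and integrations by parts below.

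### B.1 Likelihood derivatives under adaptive sampling

**Lemma B.1 (Design-free derivative bound).** *For $p\in\{1,2,3\}$, any $\Theta$, and any deterministic tensors $f_{x_1\dots x_p}\in(\mathbb R^d)^{\otimes p}$,*

$$
\mathbb E_0\Big|\sum_{x_1,\dots,x_p}f_{x_1\dots x_p}[\nabla_{x_1},\dots,\nabla_{x_p}]\,\mathcal L(\Theta)\Big|
\le CL^{p/2}\max_{x_1,\dots,x_p}\|f_{x_1\dots x_p}\|_{\rm F}.
$$

*Proof.* Divide by $\mathcal L(\Theta)$ and take the expectation under $\mathbb P_\Theta$ instead. Serve the queries on consecutive subintervals of $[0,1]$, using normalized increments of a $d$-dimensional Brownian motion $W$ as noise. Let $x(t)$ be the row being served. All integrands are set to zero after the last query. Then

$$
W_x:=Y_x-\eta_x\theta_x=\int_0^1\mathbf 1\{x(t)=x\}\,dW_t,
\qquad [W_{x,i},W_{y,j}]=\mathbf 1\{x=y,\ i=j\}\,\eta_x.
$$

Index coordinates by pairs $\alpha=(x,i)$. The first three derivatives of $\mathcal L$, divided by $\mathcal L$, are $W_\alpha$, $\ W_\alpha W_\beta-[W_\alpha,W_\beta]$, and

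$$
W_\alpha W_\beta W_\delta-W_\alpha[W_\beta,W_\delta]-W_\beta[W_\alpha,W_\delta]-W_\delta[W_\alpha,W_\beta].
$$

By Itô's formula, each is the sum of the iterated integrals of its factors over all $p!$ orderings. It therefore suffices to bound one ordering.

For $\mathbf y\in[m]^{p-i}$, define tensor-valued processes by contracting the first slot:

$$
I^0_{\mathbf y}=f_{\mathbf y},\qquad I^i_{\mathbf y}(t)=\int_0^tI^{i-1}_{(x(s),\mathbf y)}(s)[dW_s].
$$

The iterated integral to be bounded is $I^p(1)$. Write $|Z|_L=(\mathbb E\|Z\|_{\rm F}^L)^{1/L}$. We use Zakai's moment inequality (Zakai, 1967), which holds in every dimension for $L\ge2$:

$$
\Big|\int_0^tH_s\,dW_s\Big|_L^2\le(L-1)\int_0^t|H_s|_L^2\,ds.
$$

It follows from Itô's formula for the $L$th power of the norm and Hölder's inequality.

Put $A_i=\max_{\mathbf y}\sup_{t\le1}|I^i_{\mathbf y}(t)|_L$. Summing over the $m$ possible values of $x(s)$ gives

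$$
|I^{i-1}_{(x(s),\mathbf y)}(s)|_L\le m^{1/L}A_{i-1}\le eA_{i-1}.
$$

Thus $A_i\le e\sqrt L\,A_{i-1}$, which proves the lemma. □

### B.2 A correlated-factor prior

Fix $k$ and a maximizer $B$ in Lemma A.1. Let $a_x=B\gamma_x/\|B\gamma_x\|$, with $a_x=0$ if $B\gamma_x=0$. For a small universal $c_0$, put

$$
b=c_0L^{-1}\min\{r^{-1},(rk)^{-1/6}\}. \tag{8}
$$

If $r=1$, use one component with $(b_j,\epsilon_j)=(b,1)$. If $r\ge2$, use $\lfloor r/2\rfloor$ such components and $\lfloor r/2\rfloor$ components with $(b_j,\epsilon_j)=(2b,-1/8)$. In both cases,

$$
\sum_j\epsilon_jb_j\ge rb/4,\qquad\Big|\sum_j\epsilon_jb_j^3\Big|\le b^3. \tag{9}
$$

For $|\rho|\le1/2$, put $\rho_j=\epsilon_j\rho$. Draw independent jointly Gaussian pairs $(u_j,v_j)$ with $N(0,I_d)$ marginals and $\mathbb Eu_jv_j^\top=\rho_jI$. Set

$$
\theta_x=\sum_jb_j\langle a_x,u_j\rangle Bv_j.
$$

Then $\operatorname{rank}\Theta\le r$. Let $\mathbb Q_\rho$ be the law of the transcript under this prior.

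**Lemma B.2 (Hidden correlation).** *If $c_0$ is small enough, then $\mathrm{TV}(\mathbb Q_{1/2},\mathbb Q_{-1/2})\le1/2$.*

*Proof. Step 1: an exact identity.* Regard $\mathcal L$ as a function of $X=\sum_jb_ju_jv_j^\top$ through $\theta_x=BX^\top a_x$. The matrix of commuting operators $\partial/\partial X_{il}$ is

$$
\mathsf D=\sum_xa_x(B\nabla_x)^\top.
$$

Below, $\mathsf D$ acts only on $\mathcal L$. The symbol $\mathsf E$ denotes prior expectation with the transcript fixed. Write $u,v$ for $u_j,v_j$. Gaussian covariance differentiation (Price, 1958) gives

$$
\partial_{\rho_j}\mathsf E\mathcal L=\mathsf E\sum_i\partial_{u_i}\partial_{v_i}\mathcal L
=\mathsf E\big[(b_j\operatorname{tr}\mathsf D+b_j^2u^\top\mathsf D^2v)\mathcal L\big].
$$

Gaussian integration by parts gives $\mathsf E\langle v,\Psi\rangle=\mathsf E[\operatorname{div}_v\Psi+\rho_j\operatorname{div}_u\Psi]$. For $\Psi=(\mathsf D^2)^\top u\,\mathcal L$,

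$$
\operatorname{div}_v\Psi=b_ju^\top\mathsf D^2\mathsf D^\top u\,\mathcal L,\qquad
\operatorname{div}_u\Psi=(\operatorname{tr}\mathsf D^2+b_ju^\top\mathsf D^3v)\mathcal L.
$$

Consequently,

$$
\boxed{\frac{d}{d\rho}\mathsf E\mathcal L=\mathsf E\sum_j\epsilon_j\Big(b_j\operatorname{tr}\mathsf D+\rho_jb_j^2\operatorname{tr}\mathsf D^2+b_j^3u_j^\top\mathsf D^2\mathsf D^\top u_j+\rho_jb_j^3u_j^\top\mathsf D^3v_j\Big)\mathcal L.} \tag{10}
$$

*Step 2: coefficient norms.* The operators

$$
\operatorname{tr}\mathsf D=\sum_x\langle\nabla_x,Ba_x\rangle,\qquad
\operatorname{tr}\mathsf D^2=\sum_{x,y}\langle\nabla_x,Ba_y\rangle\langle\nabla_y,Ba_x\rangle
$$

have coefficient tensors of Frobenius norm at most one. After summation over $j$, the two cubic operators in (10) are

$$
\sum_{x,y,z}\zeta_{xz}\langle\nabla_x,Ba_y\rangle\langle\nabla_y,B^2\nabla_z\rangle,\qquad
\sum_{x,y,z}\langle\nabla_x,Ba_y\rangle\langle\nabla_y,Ba_z\rangle\langle\nabla_z,\zeta_x'\rangle,
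$$

where

$$
\zeta_{xz}=\sum_j\epsilon_jb_j^3\langle a_x,u_j\rangle\langle a_z,u_j\rangle,\qquad
\zeta'_x=\sum_j\epsilon_j\rho_jb_j^3\langle a_x,u_j\rangle Bv_j.
$$

Since $\|B^2\|_{\rm F}\le\sqrt k$, their coefficient norms are at most $\sqrt k\,|\zeta_{xz}|$ and $\|\zeta'_x\|$.

By (9), $|\mathsf E\zeta_{xz}|\le b^3$. Also $\|\mathsf E\zeta'_x\|\le Crb^3$. Independence over $j$ then gives

$$
\mathsf E\zeta_{xz}^2\le Crb^6,\qquad\mathsf E\|\zeta'_x\|^2\le C(r^2+rk)b^6.
$$

A vector-valued Gaussian polynomial of degree at most two satisfies $|Z|_L\le(L-1)|Z|_2$ by hypercontractivity (Janson, 1997). Since $m^{2/L}\le e^2$,

$$
\mathsf E\max_{x,z}|\zeta_{xz}|\le CL\sqrt r\,b^3,\qquad
\mathsf E\max_x\|\zeta'_x\|\le CL(r+\sqrt{rk})b^3.
$$

*Step 3: integration.* The density of $\mathbb Q_\rho$ with respect to $\mathbb P_0$ is $\mathsf E\mathcal L$. Integrate (10) over $\rho$ and apply Lemma B.1 for each value of the factors. This gives

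$$
\mathrm{TV}(\mathbb Q_{1/2},\mathbb Q_{-1/2})\le C\big(L^{1/2}rb+Lrb^2+L^{5/2}(r+\sqrt{rk})b^3\big).
$$

By (8), the right side is at most $Cc_0$. □

### B.3 Proof of the lower bound in Theorem 3.1

Put $\omega_0=\max_{\|e\|=1}\sum_x|\langle\gamma_x,e\rangle|$, and let $e$ be a maximizer. The two rank-one alternatives $\theta_x=\pm\frac12\operatorname{sgn}\langle\gamma_x,e\rangle\,e$ have gaps $\pm\omega_0/2$. Under any procedure their divergence is at most $1/2$. By Pinsker's inequality, the regret is at least $\omega_0/8$. If $\omega_0\ge2^{-15}\omega_k$, this is at least $c\,\omega_k$.

Suppose instead that $\omega_0<2^{-15}\omega_k$. Under the correlated-factor prior,

$$
\tau=\sum_jb_ju_j^\top Kv_j,\qquad K=\sum_x\|B\gamma_x\|\,a_xa_x^\top\succeq0.
$$

Here $\operatorname{tr}K=\omega_k$. For every unit vector $e$, we have $e^\top Ke\le\sum_x|\langle\gamma_x,Be\rangle|\le\omega_0$. Therefore $\|K\|_{\rm F}^2\le\omega_0\omega_k$.

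Draw a uniform sign $\varsigma$ and take $\rho=\varsigma/2$. Given $\varsigma$, the gap has mean $\varsigma\mu$, where

$$
\mu=\tfrac12\omega_k\sum_j\epsilon_jb_j\ge rb\,\omega_k/8.
$$

Its variance is $\sum_jb_j^2(1+\rho_j^2)\|K\|_{\rm F}^2\le8rb^2\omega_0\omega_k\le(\mu/8)^2$.

The loss is at least $\mu\mathbf 1\{\widehat\varsigma\ne\varsigma\}-|\tau-\varsigma\mu|$. Lemma B.2 bounds the Bayes regret below by

$$
\frac\mu4-\frac\mu8\ge cL^{-1}\min\{1,(r^5/k)^{1/6}\}\,\omega_k.
$$

Maximize over $k$. The estimation bound follows because the sign of any estimator $\widehat\tau$ has loss at most $|\widehat\tau-\tau|$. □

## C ADAPTIVE ATTAINMENT

**Proposition C.1 (One spectral block).** *Let $k\le m$. Let $w$ be a probability vector with $w_x\ge1/(2m)$, and let known vectors $a_x\in\mathbb R^k$ satisfy $\sum_xw_xa_xa_x^\top\preceq I$. There is a procedure of total duration at most $CL^4$ that estimates $\tau=\sum_xw_x\langle a_x,\theta_x\rangle$ with*

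$$
\mathbb E|\widehat\tau-\tau|\le C\sqrt L\,\min\{k^{1/2},r^{5/6}k^{1/3}\}
$$

*for every $\Theta\in\mathbb R^{m\times k}$ of rank at most $r$.*

Sections C.1–C.4 prove the proposition. Put

$$
M=\sum_xw_x\theta_xa_x^\top,\qquad\Sigma=\sum_xw_x\theta_x\theta_x^\top.
$$

Then $\tau=\operatorname{tr}M$, $\operatorname{rank}M\le r$, and $MM^\top\preceq\Sigma$.

The answers $y_x$ to the queries $(x,w_x)$ give $\widehat M=\sum_x\sqrt{w_x}\,y_xa_x^\top$. For a fixed symmetric $F$, the statistic $\operatorname{tr}(F\widehat M)$ has mean $\operatorname{tr}(FM)$ and variance at most $\|F\|_{\rm F}^2$.

Fix a large universal $C_1$, and then a sufficiently larger $C_2$. If $k<(C_2L)^3r^5$, the estimator $\operatorname{tr}\widehat M$ has error at most $\sqrt k$, which suffices. Otherwise put

$$
N=\lceil C_1rL\rceil,\qquad\lambda=C_2Lk^{2/3}r^{-1/3}.
$$

These choices satisfy

$$
2r\le N\le k,\qquad C_2L\sqrt{kr}\le\lambda\le k. \tag{11}
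$$

### C.1 Construction

Let $\ell_*=\lceil\log_2(2m)\rceil$. Start with an empty matrix $Y_0$ and $F_0=0$. In round $i=1,\dots,N$:

1. For each $1\le\ell\le\ell_*$, draw $2^\ell\lceil C_1L\rceil$ independent rows from $w$. Pair each with the duration $t_\ell=2\ell_*2^{-\ell}/r$ to form a candidate query.
2. Ask each candidate twice. Score its answers $y,y'$ by $\widehat S=y^\top(I-F_{i-1})y'$.
3. Ask a highest-scoring candidate once more, and append the answer as a row of $Y_{i-1}$ to obtain $Y_i$.
4. Set $F_i=Y_i^\top(Y_iY_i^\top+(\lambda-k)I)^{-1}Y_i$, or $F_i=0$ if the inverse does not exist.

Finally, draw a fresh $\widehat M$. Return the point of $[\operatorname{tr}\widehat M-k,\ \operatorname{tr}\widehat M+k]$ nearest to $\operatorname{tr}(F_N\widehat M)$.

Each round has duration at most $CL^3/r$, so the total is at most $CL^4$.

### C.2 The filter approximates a noiseless ridge projection

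Write the $i$th appended row as $z_i+\xi_i$, where $z_i=\sqrt t\,\theta_x$ for the selected query. Define

$$
\Gamma_i=I+\lambda^{-1}\sum_{h\le i}z_hz_h^\top,\qquad Q_i=I-F_i.
$$

Let $E$ be the span of all $\theta_x$ and the range of $M^\top$. It is deterministic and has dimension at most $2r$.

The appended noises are fresh, so they form an $N\times k$ standard Gaussian matrix $\Xi$. Split its columns along $E\oplus E^\perp$. For an $N\times p$ standard Gaussian matrix, each of the bounds

$$
\sigma_1\le\sqrt p+\sqrt N+t,\qquad\sigma_N\ge\sqrt p-\sqrt N-t
$$

fails with probability at most $e^{-t^2/2}$ (Davidson & Szarek, 2001). Take $t=\sqrt N$ and use (11). With probability at least $1-1/(3m)$,

$$
\|\Xi_E\|\le\sqrt\lambda/20,\qquad\|\Xi_\perp\Xi_\perp^\top-kI\|\le\lambda/20. \tag{12}
$$

These bounds pass to every initial set of rows.

**Lemma C.2 (Filter geometry).** *Suppose the first $i$ noise rows satisfy (12). Let $Q_{EE}$ be the compression of $Q_i$ to $E$. Then $0\preceq Q_{EE}\preceq I$ and $\|F_i\|_{\rm F}\le2k\sqrt N/\lambda$. For every $z\in E$,*

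$$
\tfrac12z^\top\Gamma_i^{-1}z\le z^\top Q_iz\le2z^\top\Gamma_i^{-1}z,\qquad
\|Q_iz\|^2\le\frac{2k}\lambda\,z^\top Q_iz.
$$

*Proof.* The case $i=0$ is immediate. Otherwise restrict $\Xi$ to its first $i$ rows, write $Y_i=[Y_E,\Xi_\perp]$, and put $\Delta=\Xi_\perp\Xi_\perp^\top+(\lambda-k)I$. Then $0.95\lambda I\preceq\Delta\preceq1.05\lambda I$. Woodbury's identity gives

$$
Q_{EE}=(I+Y_E^\top\Delta^{-1}Y_E)^{-1},\qquad Q_{\perp E}=-\Xi_\perp^\top\Delta^{-1}Y_EQ_{EE}.
$$

For a unit $e\in E$, write $e^\top\Gamma_ie=1+a^2$ with $a\ge0$. By (12), $\|Y_Ee\|/\sqrt\lambda$ is within $1/20$ of $a$. Hence $e^\top Q_{EE}^{-1}e$ is within a factor two of $1+a^2$. Since $\Gamma_i$ preserves $E$, inversion proves the two-sided comparison.

Next, $\|\Xi_\perp\|^2\|\Delta^{-1}\|\le2k/\lambda$ and $1\le2k/\lambda$. Therefore

$$
\|Q_iz\|^2\le\frac{2k}\lambda\,z^\top Q_{EE}(I+Y_E^\top\Delta^{-1}Y_E)Q_{EE}z=\frac{2k}\lambda\,z^\top Q_iz.
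$$

Finally, each nonzero eigenvalue of $F_i$ equals $1+(k-\lambda)/\beta$ for an eigenvalue $\beta\ge0.95\lambda$ of $Y_EY_E^\top+\Delta$. There are at most $N$ of them, and each lies in $[1,2k/\lambda]$. □

### C.3 Greedy selection

Put $\overline\Sigma=\Sigma/(r\lambda)$ and $\phi_i=\operatorname{tr}(\Gamma_i^{-1}\overline\Sigma)$. The sequence $\phi_i$ is nonincreasing.

**Lemma C.3 (Coverage without conditioning assumptions).** *With probability at least $1-1/m$, (12) holds and $\phi_N\le16$.*

*Proof. Step 1: a good candidate is drawn.* Condition on the past before round $i$, and put $f(x)=\theta_x^\top\Gamma_{i-1}^{-1}\theta_x$. Let $f_\ell$ be the largest number with $w\{f\ge f_\ell\}\ge2^{-\ell}$. Since $w_x\ge1/(2m)$, we have $f_{\ell_*}=\max f$. Integrating the decreasing rearrangement of $f$ gives

$$
r\lambda\phi_{i-1}=\sum_xw_xf(x)\le\sum_{\ell=1}^{\ell_*}2^{-\ell}f_\ell+2^{-\ell_*}f_{\ell_*}\le r\max_\ell t_\ell f_\ell.
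$$

The maximizing level misses $\{f\ge f_\ell\}$ with probability at most $e^{-C_1L}$. Thus, except with probability $1/(3m)$, every round has a candidate whose signal $z=\sqrt t\,\theta_x$ satisfies

$$
z^\top\Gamma_{i-1}^{-1}z\ge\lambda\phi_{i-1}. \tag{13}
$$

*Step 2: the scores are accurate.* Condition on a past whose appended noises satisfy (12), and fix a candidate. Put $S=z^\top Q_{i-1}z$. Then

$$
\widehat S-S=z^\top Q_{i-1}(\xi+\xi')+\xi^\top Q_{i-1}\xi'.
$$

By Lemma C.2, the first term is Gaussian with variance at most $4kS/\lambda$. The second is subexponential with scale $C\|Q_{i-1}\|_{\rm F}\le C\sqrt k$.

There are at most $Cm^3$ candidates in total. A union bound shows that, outside an event of probability $1/(3m)$, on (12) all scores satisfy

$$
|\widehat S-S|\le C\sqrt{LkS/\lambda}+CL\sqrt k\le S/4+\lambda. \tag{14}
$$

The constant $C$ here does not depend on $C_2$, so the last inequality follows from (11).

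*Step 3: determinant growth.* Assume (12)–(14), and suppose $\phi_N>16$. The candidate in (13) has $S\ge\lambda\phi_{i-1}/2$. By (14), the selected candidate has $S\ge\lambda(0.3\phi_{i-1}-1.6)$. Lemma C.2 now gives

$$
\frac{\det\Gamma_i}{\det\Gamma_{i-1}}=1+\frac{z_i^\top\Gamma_{i-1}^{-1}z_i}\lambda\ge1+\frac{\phi_{i-1}}{10}\ge2.
$$

Let $h_1\ge\dots\ge h_r\ge0$ be the leading eigenvalues of $\overline\Sigma$. The matrix $\Gamma_{i-1}$ is the identity on a subspace of codimension at most $i-1$. Hence $\phi_{i-1}\ge h_i$ for $i\le r$, and

$$
\det\Gamma_N\ge2^{N-r}\prod_{i\le r}(1+h_i/10).
$$

In the other direction, $\theta_x\theta_x^\top\preceq2m\Sigma$, $t_\ell\le2m/r$, and $N\le m$. Thus $\Gamma_N\preceq I+4m^3\overline\Sigma$, and

$$
\det\Gamma_N\le(40m^3)^r\prod_{i\le r}(1+h_i/10).
$$

These bounds contradict $N\ge C_1rL$. □

### C.4 Risk of the block estimator

On the event in Lemma C.3, both the row and column spaces of $M$ lie in $E$, and Lemma C.2 applies with $i=N$. The squared conditional bias is therefore

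$$
\operatorname{tr}(Q_{EE}M)^2\le r\|Q_{EE}M\|_{\rm F}^2\le r\operatorname{tr}(Q_{EE}\Sigma)\le2r\operatorname{tr}(\Gamma_N^{-1}\Sigma)\le32r^2\lambda.
$$

The conditional standard deviation is at most $2k\sqrt N/\lambda$.

The final clipping ensures, on every event, that

$$
|\widehat\tau-\tau|\le\min\{|\operatorname{tr}(F_N\widehat M)-\tau|,\,2k\}+(|\operatorname{tr}\widehat M-\tau|-k)_+.
$$

The last term has mean at most one, because $(|u|-k)_+\le u^2/k$. The failure event contributes at most $2k/m\le2$. Hence

$$
\mathbb E|\widehat\tau-\tau|\le6r\sqrt\lambda+\frac{2k\sqrt N}\lambda+3\le C\sqrt L\,r^{5/6}k^{1/3}.
$$

This proves Proposition C.1. □

### C.5 Proof of the upper bound in Theorem 3.1

There are at most $2L$ powers of two $k\le\operatorname{rank}G$. For each, choose a design within a factor two of the infimum in (1). Let $w$ be the equal mixture of their average and the uniform design. With $A=D_w^{-1/2}G$,

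$$
\sigma_k(A)\le4\sqrt L\,\omega_k(G)/\sqrt k.
$$

Let $V_k$ collect the right singular vectors of $A$ with indices $k\le j<2k$ and nonzero singular values. Put $a_x^{(k)}=V_k^\top\gamma_x/(w_x\sigma_k(A))$. Then

$$
\sum_xw_xa_x^{(k)}a_x^{(k)\top}\preceq I,\qquad
\tau=\sum_k\sigma_k(A)\sum_xw_x\langle a_x^{(k)},V_k^\top\theta_x\rangle.
$$

Projecting answers by $V_k^\top$ gives queries to $\Theta V_k$. This matrix has rank at most $r$ and at most $k$ columns. Proposition C.1 estimates each summand with error at most $CL\,\mathfrak C_r(G)$.

The total error is at most $CL^2\mathfrak C_r(G)$, and the total duration is at most $CL^5$. Rescaling to unit duration gives error $CL^{9/2}\mathfrak C_r(G)$. The sign of the estimate has no larger regret. □

## D CATEGORICAL AND TRAJECTORY TRANSFERS

### D.1 Proof of Theorem 4.1

Fix $R$. Policy values are polynomials in $P$. Differentiating the Bellman recursion gives, uniformly over the local model,

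$$
\sqrt n\,\big(J^{\pi^+}(P)-J^{\pi^-}(P)\big)=\langle G,\Theta\rangle+o(1).
$$

For large $n$, all other candidates are dominated. We may therefore restrict decisions to $\pi^\pm$, where the scaled loss is bounded. The local model contains every $\Theta$ of rank at most $r$ in the ball, and each of its members has $\operatorname{rank}\Theta\le r+2q$.

The Fisher information of row $x$ is $\mathcal I_x=O^\top\operatorname{diag}(P_0(\cdot\mid x))^{-1}O$. It satisfies $\kappa^{-1}I\preceq\mathcal I_x\preceq\kappa I$.

We use the fixed-dimensional multinomial–Gaussian equivalence (Le Cam & Yang, 2000; Carter, 2002) in the following form. If $n_0/n\to\alpha>0$, then $n_0$ samples from row $x$ and one draw from $N(\theta_x,(\alpha\mathcal I_x)^{-1})$ can be simulated from each other by parameter-free kernels. The total variation errors tend to zero uniformly over $\|\theta_x\|\le R$.

*Lower bounds.* Serve any categorical procedure from batches of $\lceil n/m\rceil$ samples, drawing a new batch when a row's supply runs out. At most $2m$ batches are needed. Each can be simulated from a query of duration $\kappa/m$ by adding Gaussian noise and applying the equivalence. This yields a Gaussian procedure of duration $2\kappa$ with the same regret up to $o(1)$.

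The bounds in Appendix B are Bayes bounds for priors with $\mathbb E|\tau|<\infty$. Restricting to the ball loses at most $\mathbb E[|\tau|\mathbf 1\{\|\Theta\|_{\rm F}>R\}]$, which vanishes as $R\to\infty$. This proves the lower bound in (6).

A deterministic allocation produces deterministic batch counts. Add one batch to each row. The result is one of finitely many positive fixed designs, of duration at most $3\kappa$. Theorem 2.1 applies to all of them once $R$ is large.

*Upper bounds.* Every Gaussian procedure of duration $\beta$ can be run exactly with at most $2m$ queries of duration $\beta/m$. To see this, view row $x$ as a Brownian motion with drift $\theta_x$. Request its next block increment whenever needed, and fill in the block with an independent Brownian bridge. Row $x$ uses $\lceil m\eta_x/\beta\rceil$ blocks, and these numbers sum to at most $2m$.

Take $\beta=1/(2\kappa)$. Each block can be simulated from $\lfloor n/(2m)\rfloor$ categorical samples. Apply Theorem 3.1 with rank $r+2q$, and use $\mathfrak C_{r+2q}\le(1+2q/r)^{5/6}\mathfrak C_r$. For deterministic allocations, apply Theorem 2.1 to a nearly optimal $w$. Its block counts are deterministic. □

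### D.2 Proof of Theorem 4.2

*Construction.* Put $d=T-1$ and $\mathcal S=\{-1,1\}^{\log_2T}$. Let $f_1,\dots,f_d$ be the nonconstant Walsh characters. The actions are $\pm1,\dots,\pm d$. The initial law and every row of $P_0$ are uniform, so $q=\kappa=1$.

The first reward is zero. The reward at time $t+1$ is $f_t(S_{t+1})$ for $1\le t\le d$. Policy $\pi^\pm$ plays action $\pm t$ at time $t$. At $P_0$ both policies have value zero, and $V_{t+1}=f_t$.

Take $f_t/T$ as the columns of $O$. Then $\gamma_{(s,\pm t)}=\pm e_t/T$. Lemma A.1 and Cauchy–Schwarz give

$$
\omega_k=2\sqrt{d\min\{k,d\}},\qquad\omega_\infty=2d,\qquad\mathfrak C_r=2\min\{d,(rd)^{5/6}\}. \tag{15}
$$

The learner receives $\lfloor n/d\rfloor$ episodes.

*Lower bounds.* A generative model simulates episodes, so Theorem 4.1 gives the adaptive lower bound.

Under a fixed behavior policy, let $n_x^0$ be the expected number of visits to $x$ at $P_0$. Uniformly over the local model and the behavior policy, the actual count has mean $n_x^0+O(\sqrt n)$ and variance $O(n)$. The deterministic allocation $\lfloor n_x^0+n/m\rfloor$ therefore simulates the episodes with probability tending to one. It uses at most $2n$ samples, so Theorem 4.1 gives local regret at least $cd$.

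*Fixed-policy upper bound.* At time $t$, play $t$ or $-t$ with equal probability. The episode statistic $2\sum_t\operatorname{sgn}(A_t)f_t(S_{t+1})$ has mean $\tau/\sqrt n+O(1/n)$ and variance $4d+o(1)$. The sign of its average has local regret at most $2d$.

*Adaptive upper bound.* Put $\bar\theta_a=T^{-1}\sum_s\theta_{(s,a)}$. These $2d$ rows have rank at most $r+2$, and

$$
\tau=\sum_t\langle e_t,\bar\theta_t-\bar\theta_{-t}\rangle.
$$

The gradient of this reduced game also satisfies (15).

In an episode that always plays $a$, record the bounded vector $\sum_{t=1}^d(f_1,\dots,f_d)(S_{t+1})$. Its mean is $d\bar\theta_a/\sqrt n+O(1/n)$, and its covariance is $dI+o(1)$. Sum it over $\lfloor\alpha n/d\rfloor$ episodes and divide by $\sqrt{\alpha n}$. Along any convergent parameter sequence, the central limit theorem gives the limit $N(\sqrt\alpha\,\bar\theta_a,I)$.

Add an independent standard Gaussian vector and divide by $\sqrt2$. The resulting densities converge pointwise, hence in total variation by Scheffé's lemma. Compactness makes the convergence uniform over the local model. This simulates the query $(a,\alpha/2)$ in the reduced game.

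Take $\alpha=1/(4d)$. The budget allows $4d$ such queries, each of duration $1/(8d)$. By the block argument of Section D.1, they simulate any procedure of duration $1/4$ in the reduced game. Theorem 3.1 with rank $r+2$ completes the proof. □
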